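\documentclass{article}

\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage[letterpaper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\xhdr}[1]{\paragraph{\bf #1.}}

\title{A Short Proof of the Prophet Inequality for Planning in Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent walks from $s$ to $t$ in a directed acyclic graph and sees the
non-negative random values of a node's outgoing edges upon arriving there. The
distributions are known, and values at different nodes are independent. Each
edge carries at most $d$ labels, each label may be used a limited number of
times, and every labeled edge has an unlabeled parallel edge. Cristi and Oren
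proved that if $k$ paths from $s$ to $t$ cover the nodes, then the agent can
collect a $\frac{1}{k(d+2)}$ fraction of the expected value of a prophet who
sees all values in advance.

We give a short proof of this theorem, consisting of one backward recursion and
two elementary lemmas. It needs no contention resolution, no sampling of the
prophet's path, and no reduction to a single path. The algorithm is
deterministic, and the proof gives the ratio $\frac{1}{k(d+1)+1}$, which is
better for every $k\geq 2$. Without labels this is $\frac{1}{k+1}$, matching the
upper bound of Cristi and Oren.
\end{abstract}

\section{Introduction}

In the classic prophet inequality, a decision maker (DM) inspects independent
non-negative random values one at a time and may keep only one of them. Knowing
just their distributions, she can secure half of the expected maximum, and no
larger fraction can be guaranteed~\cite{KS78,SC84}. One proof of this fact is
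especially brief: compute the DM's value by backward induction, and observe that
the prophet's advantage is bounded by a telescoping sum. We show that this
argument extends to the planning problems introduced by Cristi and
Oren~\cite{CO24}.

\xhdr{Graph-Theoretic Framework}
In these problems the DM builds an $s,t$-path in a directed acyclic graph, one
edge at a time. The values of the edges leaving a node are revealed when she gets
there, and are independent of the values at other nodes. An edge may carry up to
$d$ labels, each with a capacity, and every labeled edge has an unlabeled
parallel edge. The \emph{width} $k$ is the least number of $s,t$-paths that
together visit all nodes. The main theorem of Cristi and
Oren~\cite[Theorem~4]{CO24} states that some online algorithm is
$\frac{1}{k(d+2)}$-competitive against the best feasible path in hindsight.

Their proof has two stages. For width $1$, the algorithm samples the prophet's
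path conditionally on the local values and accepts the edge it proposes with a
calibrated probability. An induction using a cut argument, Markov's inequality
and a union bound shows that the calibration is possible. For width $k$, they
build an auxiliary graph of width $1$ around each covering path, replacing detours
by artificial edges. They then compare the optima of these graphs with the
original optimum and run the first algorithm on a random one.

\xhdr{Results: Unlabeled Edges}
We dispense with both stages and work in the given graph. Define the
\emph{surplus} of a node as what the DM gains by seeing its values, compared with
ignoring them and moving to the best successor. The prophet's advantage is at
most the total surplus of all nodes. Along any one $s,t$-path, the expected
surpluses add up to at most the DM's own value. Since $k$ paths cover the graph,
the ratio is $\frac{1}{k+1}$ (Section~\ref{sec:unlabeled}).

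This ratio is best possible, by an example in~\cite{CO24}. That paper obtains it
for graphs made of $k$ disjoint paths, and asks whether a suitable choice of
cover gives it in general. We obtain it for all unlabeled graphs of width $k$,
with an algorithm that does not choose a cover at all.

\xhdr{Results: Edge Labels and Capacities}
To handle labels, the same recursion also sets a price for each label, namely the
future expected surplus that depends on the label, divided by its capacity. The
DM takes the available edge that looks best after paying these prices. The
resulting ratio is $\frac{1}{k(d+1)+1}\geq\frac{1}{k(d+2)}$
(Section~\ref{sec:labeled}), so we recover the main theorem of~\cite{CO24} for
all $k$, $d$ and capacities. Section~\ref{sec:labeled} contains the whole proof;
Section~\ref{sec:unlabeled} only illustrates the idea.

\subsection{Related Work}

The model, the theorem we reprove and Example~\ref{ex:tight} are due to Cristi
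and Oren~\cite{CO24}, whose algorithm builds on online contention
resolution~\cite{FSZ21}. We know of no other proof of their theorem.

Comparing the prophet with the backward-induction values is a classical approach
in optimal stopping; see Hill and Kertz~\cite{HK81} and, for a pathwise version,
Davis and Karatzas~\cite{DK94}. Our bound on the prophet is in this tradition,
which Brown, Smith and Sun~\cite{BSS10} develop for general dynamic programs.

The label prices are borrowed from approximate dynamic programming. Ma,
Rusmevichientong, Sumida and Topaloglu~\cite{MRST20} use a backward recursion to
earn $\frac{1}{d+1}$ of the optimal revenue when each product needs at most $d$
resources, and Rusmevichientong, Sumida and Topaloglu~\cite{RST20} use one for
reusable resources. Baek and Ma~\cite{BM19} turn these ideas into prophet
inequalities. Their interval-scheduling constraints are close to the case of
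width $1$, where skipping nodes is like occupying one extra resource for a while.
Our price update, future surplus divided by capacity, has the same form as the
linear bid prices of Jiang~\cite{J23}. In these works the DM's choices do not
determine which arrivals she gets to see. What we add is the observation that
surplus measured against the best unlabeled successor telescopes along all
unlabeled paths at once. This lets a single recursion treat routing and
capacities together.

\section{Model}

Let $G=(V,E)$ be a finite directed acyclic graph, possibly with parallel edges,
in which every node lies on an $s,t$-path. We number the nodes $1,\dots,n$ in
topological order, so that $s=1$ and $t=n$. Each edge $e$ has a random value
$w_e\geq 0$. The DM knows the distributions and starts at $s$. At each node she
observes the values of its outgoing edges and follows one of them, until she
reaches $t$. We write $ALG$ for the total value she collects and $OPT$ for the
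largest total value of a feasible $s,t$-path. An algorithm is
$\alpha$-competitive if $\E(ALG)\geq\alpha\cdot\E(OPT)$.

\paragraph{Correlation.} The vectors of outgoing values at different nodes are
mutually independent. Within one node, any joint distribution is allowed.

\paragraph{Edge Labels.} Each edge $e$ has a set $L_e$ of at most $d$ labels from
a finite set $L$, and each label $\ell$ has an integer capacity $c_\ell\geq 1$. A
path is \emph{feasible} if, for every $\ell$, at most $c_\ell$ of its edges carry
$\ell$. The DM's path must be feasible. As in~\cite{CO24}, every labeled edge has
an unlabeled parallel edge.

\paragraph{Path Covering.} If $G$ has width $k$, fix $s,t$-paths $P_1,\dots,P_k$
that together visit all nodes. By switching to parallel edges, we take these
paths to be unlabeled.\footnote{The existence of $k$ unlabeled covering paths is
all that we use. It also follows from the weaker assumption mentioned
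in~\cite{CO24}, that whenever $v$ is reachable from $u$, it is reachable by
unlabeled edges.} In particular, every node other than $t$ has an unlabeled
outgoing edge.

\medskip
We assume that all values have finite means. Otherwise, the DM gets infinite
expected value by taking one edge of infinite mean and using unlabeled edges
elsewhere.

\section{Unlabeled Edges}\label{sec:unlabeled}

We begin with the case $d=0$, where the algorithm is plain backward induction.

\begin{theorem}\label{thm:unlabeled}
If the graph has width $k$ and no labels, then there is a deterministic algorithm
with $\E(ALG)\geq\frac{1}{k+1}\E(OPT)$.
\end{theorem}

\begin{proof}
Set $\phi_n=0$, and for $u=n-1,\dots,1$ let
\[
M_u=\max_{e=(u,v)}(w_e+\phi_v),\qquad \phi_u=\E(M_u).
\]
At each node $u$ the DM takes an edge attaining $M_u$. By independence and
backward induction, she collects $\phi_u$ in expectation from $u$ onward. Thus
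$\E(ALG)=\phi_1$.

Let $B_u=\max_{(u,v)\in E}\phi_v$, and define the surplus $Y_u=M_u-B_u\geq 0$.
Then $B_u\leq\phi_u$, and every edge $e=(u,v)$ satisfies
\[
w_e\leq \phi_u-\phi_v+Y_u
\qquad\text{and}\qquad
\E(Y_u)\leq\phi_u-\phi_v.
\]
Summing the first inequality along the prophet's path gives
$OPT\leq\phi_1+\sum_{u<n}Y_u$. Summing the second along $P_1,\dots,P_k$ gives
$\sum_{u<n}\E(Y_u)\leq k\phi_1$. Hence $\E(OPT)\leq(k+1)\phi_1$.
\end{proof}

The following instance shows that the constant cannot be improved.

\begin{example}[Upper bound of $1/(k+1)$, from~\cite{CO24}]\label{ex:tight}
Join $s$ to $t$ by an edge of value $1$ and by $k$ internally disjoint paths with
two edges each. On each of these paths, the first edge is worth $0$, and the
second is independently worth $1/\varepsilon$ with probability $\varepsilon$ and
$0$ otherwise. The width is $k$. Every first move gives the DM an expected total
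of $1$, whereas
$\E(OPT)=\bigl(1-(1-\varepsilon)^k\bigr)/\varepsilon+(1-\varepsilon)^k$ tends to
$k+1$ as $\varepsilon\to0$.
\end{example}

\section{General Graphs with Edge Labels}\label{sec:labeled}

We now prove the main theorem in full generality.

\begin{theorem}\label{thm:main}
Suppose that the graph has width $k$, each edge has at most $d$ labels, and every
labeled edge has an unlabeled parallel edge. Then there is a deterministic
algorithm with
\[
\E(ALG)\;\geq\;\frac{1}{k(d+1)+1}\,\E(OPT)\;\geq\;\frac{1}{k(d+2)}\,\E(OPT).
\]
\end{theorem}

\paragraph{Algorithm.} Let $a_e\in\{0,1\}^L$ be the indicator vector of $L_e$. We
compute a number $\phi_u$ and a vector of label prices $p_u\in\mathbb{R}^L$ for
each node, starting from $\phi_n=0$ and $p_n=0$. For $u=n-1,\dots,1$, give each
edge $e=(u,v)$ the \emph{score}
\[
z_e=w_e+\phi_v-a_e\cdot p_{u+1}.
\]
Let $e_u$ be the edge of highest score leaving $u$, with ties broken in a fixed
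order. Define the \emph{fallback value} and the \emph{surplus} of $u$ by
\[
B_u=\max\{\phi_v:(u,v)\text{ is an unlabeled edge}\},
\qquad Y_u=z_{e_u}-B_u.
\]
An unlabeled edge attaining $B_u$ has score at least $B_u$, so $Y_u\geq0$.
Finally, set
\begin{equation}\label{eq:recursion}
\phi_u=B_u+\E(Y_u),\qquad
p_u(\ell)=p_{u+1}(\ell)+\frac{1}{c_\ell}\,
\E\bigl(Y_u\mathbf{1}_{\{\ell\in L_{e_u}\}}\bigr).
\end{equation}
Note that $\phi_u$, $B_u$ and $p_u$ are deterministic, that $\phi_u\geq B_u$, and
that $p_1\geq p_2\geq\dots\geq p_n=0$ coordinatewise.

At node $u$, the algorithm takes $e_u$ if all its labels have capacity left.
Otherwise it takes a fixed unlabeled edge attaining $B_u$.

\medskip
We compare both the DM and the prophet with $\phi_1$.

\begin{lemma}\label{lem:alg}
$\E(ALG)\geq\phi_1$.
\end{lemma}

\begin{proof}
Let $A(u,m)$ be the expected value that the algorithm collects if it starts at
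$u$ with each label $\ell$ already used $m_\ell\in\{0,\dots,c_\ell\}$ times. We
show by backward induction on $u$ that
\[
A(u,m)\geq\phi_u-m\cdot p_u\qquad\text{for all }m.
\]
The lemma is the case $u=1$, $m=0$. For $u=n$ both sides are zero. For $u<n$, let
$e=(u,v)$ be the random edge that the algorithm takes. Then
\begin{equation}\label{eq:score}
z_e\;\geq\;B_u+Y_u\Bigl(1-\sum_{\ell\in L_{e_u}}\frac{m_\ell}{c_\ell}\Bigr).
\end{equation}
Indeed, if $e_u$ is available, then $z_e=B_u+Y_u$. If it is not, then
$m_\ell=c_\ell$ for some $\ell\in L_{e_u}$, so the right-hand side is at most
$B_u\leq z_e$. Taking expectations in~\eqref{eq:score} and
using~\eqref{eq:recursion}, we get
\[
\E(z_e)\geq\phi_u-m\cdot(p_u-p_{u+1}).
\]
The values at later nodes are independent of those at $u$. Together with the
induction hypothesis and $p_v\leq p_{u+1}$, this gives
\begin{align*}
A(u,m)&=\E\bigl(w_e+A(v,m+a_e)\bigr)\\
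&\geq\E\bigl(w_e+\phi_v-(m+a_e)\cdot p_{u+1}\bigr)\\
&=\E(z_e)-m\cdot p_{u+1}\;\geq\;\phi_u-m\cdot p_u.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:opt}
$\E(OPT)\leq\phi_1+(d+1)\sum_{u<n}\E(Y_u)$.
\end{lemma}

\begin{proof}
Every edge $e=(u,v)$ has $z_e\leq B_u+Y_u\leq\phi_u+Y_u$. Since
$p_{u+1}\leq p_1$, it follows that
\[
w_e\leq\phi_u-\phi_v+Y_u+a_e\cdot p_1.
\]
Sum this along the prophet's path, which leaves each node at most once and uses
each label $\ell$ at most $c_\ell$ times. As surpluses and prices are
non-negative,
\[
OPT\leq\phi_1+\sum_{u<n}Y_u+\sum_{\ell\in L}c_\ell\,p_1(\ell).
\]
By~\eqref{eq:recursion}, the last sum equals
$\sum_{u<n}\E\bigl(Y_u\,|L_{e_u}|\bigr)\leq d\sum_{u<n}\E(Y_u)$. Taking
expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every unlabeled edge $(u,v)$ we have $\E(Y_u)=\phi_u-B_u\leq\phi_u-\phi_v$.
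Each node $u<n$ is the tail of an edge on one of the unlabeled paths
$P_1,\dots,P_k$, and $Y_u\geq0$. Therefore
\[
\sum_{u<n}\E(Y_u)\;\leq\;\sum_{i=1}^k\sum_{(u,v)\in P_i}(\phi_u-\phi_v)
\;=\;k\,\phi_1.
\]
Lemmas~\ref{lem:opt} and~\ref{lem:alg} now give
$\E(OPT)\leq\bigl(1+k(d+1)\bigr)\phi_1\leq\bigl(1+k(d+1)\bigr)\E(ALG)$.
Finally, $1+k(d+1)\leq k(d+2)$ because $k\geq1$.
\end{proof}

\paragraph{Computation.} The cover and the prophet's path appear only in the
analysis, and each expectation in~\eqref{eq:recursion} involves the values at a
single node. Hence, if the joint distribution at each node is given as a finite
list of outcomes with their probabilities, the algorithm uses polynomially many
arithmetic operations.

\section{Discussion}

One backward recursion gives the ratio $\frac{1}{k(d+1)+1}$ in the framework
of~\cite{CO24}. This is optimal for $d=0$. We do not claim optimality for
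$d\geq1$, and two questions remain.
\begin{itemize}
\item Dependence on both parameters: our analysis charges the prophet for the
label prices generated on all $k$ covering paths, which produces the term $kd$.
Is a ratio of order $\frac{1}{k+d}$ attainable?
\item Width $1$ with labels: here our ratio coincides with the $\frac{1}{d+2}$
of~\cite{CO24}. For $d=1$, the optimal ratio lies between $1/3$ and their upper
bound of $4/9$. What is its value?
\end{itemize}

\end{document}
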